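# Stable solutions of the signal-to-noise equations are attractors of autoassociative networks with asymmetric metric connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network of $N$ rate units whose connections are drawn independently, hence asymmetrically, with a probability given by a positive, continuous, positive semidefinite function of position. The patterns are binary, and their number and the number of inputs per unit are proportional to $N$. The transfer function is monotone, Lipschitz and piecewise smooth, and units are updated in parallel at fixed mean activity. We supplement the signal-to-noise equations of Roudi and Treves with two explicit stability conditions. We prove that, whatever the load, a solution satisfying them describes an attractor of the finite network with high probability. The attractor is an exact fixed point or, for a profile free to translate, a set of states that keep this profile for all time. The first condition is sharp in diluted networks: just beyond it, states with the predicted statistics amplify perturbations. For threshold-linear units on a ring, with short-range connectivity and bounded gain, we verify both conditions for a localized solution at small extensive load.

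---

A recurrent network works as an autoassociative memory when the patterns written in its synapses become attractors of its dynamics. In a model of neocortex this has to be reconciled with two features of the wiring. Connections become rarer with distance, so that signal and noise vary across the tissue. They are also not reciprocal, so that there is no energy function, and even the existence of a stable state is in question.

Roudi and Treves [1,2] extended the self-consistent signal-to-noise analysis [3] to such networks. They obtained equations for a general transfer function and connectivity, found localized solutions, and identified the storage capacity with the load at which retrieval solutions disappear. Their derivation is heuristic and presupposes a steady state. Rigorous results on Hebbian networks mostly concern symmetric couplings, either at small load [4,5,6] or in equilibrium [7], while the exactly solvable asymmetric model of [8] is so diluted that loops play no role. Message passing gives approximate fixed points of random systems [9], and its analysis extends to asymmetric matrices [10]. The spectrum near algorithmic iterates has been controlled in gradient systems with Gaussian disorder [11,12]. In this paper we show that stable solutions of the equations of [1] are true attractors, with binary disorder, with all loops present, and without a smallness assumption on the load. We borrow the iteration of [9], and the idea of conditioning on the iterates before studying the spectrum [11,12].

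Consider $N$ units at independent uniform positions $r_i$ in $\Omega$, the unit cube or torus of any dimension. For each ordered pair $i\ne j$, independently, $c_{ij}=1$ with probability $\wp(r_i,r_j)$ and $c_{ij}=0$ otherwise; $c_{ii}=0$. The kernel $\wp$ is continuous, symmetric and positive semidefinite, with $0<\wp\le1$. A Gaussian, periodized on the torus, is an example. The pattern entries $\eta_i^\mu\in\{0,1\}$ are independent with mean $a\in(0,1)$, and $\xi=(\eta-a)/\sqrt{a(1-a)}$. The weights and the dynamics are
$$J_{ij}=\frac{c_{ij}}N\sum_{\mu=0}^p\xi_i^\mu\xi_j^\mu,\qquad h(t+1)=J\,v(h(t)),\qquad v(h)_i=F(h_i-\theta(h)),\tag{1}$$
where the threshold $\theta(h)$ sets the mean activity to $a$. The function $F$ is nondecreasing, $g$-Lipschitz and $C^1$ outside a finite set, with $\inf F<a<\sup F$. We let $p/N\to\gamma>0$. With $C$ inputs per unit, the load of [1] is $\alpha=\gamma N/C$, and we have absorbed a factor $N(1-a)/(Ca)$ into the gain.

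Pattern $0$ is the one retrieved, and $\xi_i=\xi_i^0$. We write $|x|^2=N^{-1}\sum_i x_i^2$, also for vectors indexed by patterns, and use the same normalization in outer products $xy^T$. "With high probability" means with probability tending to one as $N\to\infty$. Constants $K$ may change from line to line.

Let $\langle\cdot\rangle$ be the average, at fixed $r$, over $\xi$ and a standard Gaussian $z$. A star denotes integration over the adjacent position, as in $(\wp\star f)(r)=\int\wp(r,r')f(r')dr'$. Other products of kernels are pointwise. With $s=\gamma\wp(1-\wp)$, the equations of [1] read
$$\begin{gathered}
v=G(\xi m+\rho z-\theta),\qquad G(x)=F(x+\Gamma G(x)),\\
\chi=\langle G'\rangle,\qquad q=\langle v^2\rangle,\qquad R=\wp+\wp\star\chi\wp+\wp\star\chi\wp\star\chi\wp+\cdots,\\
m=\wp\star\langle\xi v\rangle,\qquad\rho^2=(\gamma R^2+s)\star q,\qquad\Gamma(r)=\gamma(R-\wp)(r,r),\qquad\textstyle\int\langle v\rangle=a .
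\end{gathered}\tag{2}$$
The function $\psi$ of [1] is $R-\wp$. By a *solution* we mean a number $\theta$ and continuous $m,\rho,\Gamma$, with $\rho>0$, such that $g\max\Gamma<1$ and the integral operator $\chi\wp$ has spectral radius below one. The last two requirements make $G$ and $R$ well defined.

The predicted field is $h_*=\xi m+\rho z+\Gamma v$, and we set $D=F'(h_*-\theta)$. A state $h$ is an *$\varepsilon$-realization* of the solution if the empirical law of $(r_i,\xi_i,h_i)$ is within $\varepsilon$ of the law of $(r,\xi,h_*)$ in quadratic Wasserstein distance.

The first stability condition concerns incoherent perturbations. Let $\Lambda$ be the spectral radius of
$$f\mapsto(\gamma R^2+s)\star\langle G'^2\rangle f,$$
and let $\Lambda_0$ be the same quantity with $s$ omitted. The condition $\Lambda<1$ is a spatial version of both the de Almeida–Thouless condition [13] and the condition for the absence of chaos in highly diluted networks [14].

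The second condition concerns perturbations of the order parameters that grow as $\lambda^t$. Define the response functions
$$Y_\lambda=\frac D{\lambda-\Gamma_\lambda D},\quad\chi_\lambda=\langle Y_\lambda\rangle,\quad R_\lambda=\wp+\wp\star\chi_\lambda\wp+\cdots,\quad\Gamma_\lambda(r)=\gamma(R_\lambda-\wp)(r,r).\tag{3}$$
Iterating (3) from $\Gamma_\lambda=0$ gives power series in $1/\lambda$ with nonnegative coefficients. If $\Lambda_0<1$, they converge uniformly on $|\lambda|\ge\kappa$ for some $\kappa<1$, and at $\lambda=1$ they equal $G',\chi,R,\Gamma$.

To see this, note that for positive $\lambda$ the iterated map is increasing, and convex along nonnegative directions. At $\lambda=1$ its derivative at the fixed point $\Gamma$ has spectral radius $\Lambda_0$. The implicit function theorem gives a nonnegative fixed point for $\lambda$ slightly below one, and this dominates all iterates. By convexity, $\Gamma-\Gamma_1\ge0$ is at most its image under the derivative, so it vanishes. Each series is dominated by its value at $\kappa$. Hence, for $\kappa$ close to one, the strict inequalities that hold at $\lambda=1$ persist on $|\lambda|\ge\kappa$.

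Given $\delta m,\delta\rho,\delta\Gamma\in L^2(\Omega)$ and $\delta\theta\in\mathbb C$, put
$$\delta v=Y_\lambda(\xi\,\delta m+z\,\delta\rho+v\,\delta\Gamma-\delta\theta),\qquad\rho\,\delta\chi=\langle z\,\delta v\rangle-\chi_\lambda\delta\rho,\qquad\delta R=R_\lambda\star\delta\chi R,$$
and consider the linear system
$$\begin{gathered}
\delta m=\wp\star\langle\xi\,\delta v\rangle,\qquad\delta\Gamma(r)=\gamma\,\delta R(r,r),\qquad\lambda\textstyle\int\langle\delta v\rangle=0,\\
\delta\rho=\rho^{-1}\big[(\gamma R_\lambda R+s)\star\langle v\,\delta v\rangle+\gamma(R\,\delta R)\star q\big].
\end{gathered}\tag{4}$$
Let $\mathcal L(\lambda)$ map the four unknowns to the left sides minus the right sides. It is analytic in $\lambda$ and differs from the identity by a compact operator. At $\lambda=1$ it is the linearization of (2). We call a solution *collectively stable* in either of two cases.

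* *Isolated case.* $\mathcal L(\lambda)$ is invertible for all $|\lambda|\ge1$.
* *Mobile case.* $\Omega$ is the torus, $\wp$ is a $C^1$ function of $r-r'$, and $m$ is not constant. $\mathcal L(\lambda)$ is invertible for $|\lambda|\ge1$ except at $\lambda=1$, where its inverse has a simple pole. No nonzero null vector of $\mathcal L(1)$ has $\delta m$ orthogonal to all the derivatives $\partial_jm$.

The mobile case says that translations are the only neutral modes.

**Theorem 1.** *Fix any $\gamma>0$ and a solution of (2).*

*(i) Suppose that $\Lambda<1$ and that the solution is collectively stable. There are $\varepsilon_0>0$, $K$ and $\kappa<1$ such that for every $\varepsilon>0$, with high probability, there is a finite set of states $\mathcal M$ for which $\operatorname{dist}(h(0),\mathcal M)\le\varepsilon_0$ implies*
$$\operatorname{dist}(h(t),\mathcal M)\le K\kappa^t\operatorname{dist}(h(0),\mathcal M)+\varepsilon\qquad\text{for all }t\ge0 .$$
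*In the isolated case $\mathcal M$ is one exact fixed point of (1), it is an $\varepsilon$-realization, and the term $+\varepsilon$ can be dropped. In the mobile case $\mathcal M$ consists of $\varepsilon$-realizations of translates of the solution, and every translate has one in $\mathcal M$.*

*(ii) Suppose that $\Lambda_0<1<\Lambda$. There are $\lambda_*>1$, infinitely many $n$, and numbers $\varepsilon_n>0$ with the following property. For each such $n$, with high probability, the Jacobian $Q$ of (1) satisfies $\|Q^n\|\ge\lambda_*^n$ at every $\varepsilon_n$-realization with no unit at a kink of $F$.*

We have $\Lambda_0<\Lambda$ unless $\wp\equiv1$. In a diluted network, (ii) therefore applies as soon as a continuous branch of solutions crosses $\Lambda=1$.

To prove the theorem we first build an approximate steady state while keeping most of the disorder independent of it. We then replace the remaining disorder by operators with exact algebraic rules. These rules yield (3) and (4), and give a contraction estimate on a ball whose radius does not depend on the accuracy of the approximation.

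We use Latała's bound [15], together with concentration of the norm. For a matrix with independent centered entries that are uniformly $o(1)$,
$$\|X\|\le K\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EX_{ij}^4\Big)^{1/4}\Big]+o(1).\tag{5}$$
Errors $o(1)$ are meant in probability, and in operator norm for matrices.

Let $A=(\xi_i^\mu/\sqrt N)_{\mu\ge1}$, a $p\times N$ matrix, and let $W_{ij}=\sqrt N(A^TA)_{ij}$ for $i\neq j$, with $W_{ii}=0$. By Mercer's theorem, $\wp(r,r')=\sum_k\phi_k(r)\phi_k(r')$ uniformly. Treating functions as diagonal matrices, we have
$$J=\sum_k(\xi\phi_k)(\xi\phi_k)^T+\sum_k\phi_k(A^TA-\gamma)\phi_k+B+o(1),\qquad B_{ij}=\frac{(c_{ij}-\wp_{ij})W_{ij}}{\sqrt N}.\tag{6}$$
The tails of both sums are small in norm, uniformly in $N$.

Inside $B$ and $s$ we replace $\wp$ by a symmetric kernel with values in $(0,1)$ that is constant on pairs of small cubes. If the old and new connections are generated from the same uniform variables, (5) shows that the error in $B$ tends to zero with the quality of this approximation.

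The *data* are the positions, the pattern $\xi$, and the Gaussian vectors generated so far. We call $(A,c)$ *fresh* if, given the data, it has its original law.

**Lemma 1.** *Let $(A,c)$ be fresh. Let $e$ be a vector determined by the data, whose empirical law converges in quadratic Wasserstein distance, with $|e|\to1$. On an enlarged probability space there are a standard Gaussian vector $\zeta$, independent of the data, and a pair $(A',c')$ that is fresh even when $\zeta$ is added to the data. They can be chosen to satisfy any one of the following, up to $o(1)$:*

*(a) $A=A'(1-ee^T)+\zeta e^T$ and $B=B'$;*

*(b) $A^T=A'^T(1-ee^T)+\zeta e^T$ and $B=B'$, for $e$ indexed by patterns;*

*(c) $B=B'(1-ee^T)+\sqrt{s(r,V)}\,\zeta e^T$ and $A=A'$, for $e$ supported in a cube $V$.*

*Proof.* In each case we resample a matrix $X$ with independent entries $w_{ij}(b_{ij}-\pi)/\sqrt N$, where $b_{ij}$ is Bernoulli with mean $\pi$. In (a) and (b) the weight $w$ is constant. In (c) we condition on $A$, take $w=W$, and touch only the columns in $V$, so that $\pi$ depends only on the row. Round $e$ and $w$ to finitely many values. By (5) this costs an arbitrarily small error, and it suffices to refine the rounding slowly with $N$.

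In row $i$, sort the columns into classes $I_k$ on which $(w_{ij},e_j)$ has a constant value $(w_k,e_k)$. Their sizes are of order $N$, uniformly in $i$. In (c) this holds because, given column $i$ of $A$, the $W_{ij}$ are independent and asymptotically Gaussian. Generate the number of ones in $I_k$ as a nondecreasing function of a standard Gaussian $Z_k$, and place the ones uniformly. By the central limit theorem, the standardized count is $Z_k+o(1)$ in $L^2$.

Let $\nu$ be the Euclidean unit vector proportional to $(w_ke_k|I_k|^{1/2})_k$. Put $\zeta_i=\nu\cdot Z$ and $Z'=Z+(\zeta_i'-\zeta_i)\nu$, with $\zeta_i'$ a new standard Gaussian. Change the counts to those prescribed by $Z'$, by switching uniformly chosen zeros or ones. Given $(Z,Z')$, the new row is uniform with these counts. Since $Z'$ is standard and independent of $\zeta_i$, the new row has the original law and is independent of $\zeta_i$.

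Let $\sigma_i^2=N^{-1}\sum_jw_{ij}^2e_j^2$. Then $(Xe)_i=\sqrt{\pi(1-\pi)}\,\sigma_i\zeta_i+o(1)$ in $L^2$. Up to $o(1)$ in Hilbert–Schmidt norm, the mean of $X'-X$ given the Gaussians has entries
$$\sqrt{\pi(1-\pi)}\,(\zeta_i'-\zeta_i)\,w_{ij}^2e_j/(N\sigma_i).$$
At most $N^{1/2+o(1)}$ entries are switched in each row. The centered part of $X'-X$ thus has independent rows, with squared Euclidean length at most $N^{-1/2+o(1)}$ and covariance at most $N^{-3/2+o(1)}$. It is $o(1)$ by the matrix Bernstein inequality.

In (c) we may replace $w_{ij}^2$ by its limiting mean. Indeed, given columns $i$ and $i'$ of $A$, the pairs $(W_{ij},W_{i'j})$ are independent in $j$ and have asymptotically independent components. The resulting error $M$ therefore satisfies $\|M\|^4\le\operatorname{tr}(MM^T)^2\to0$. Thus $(X-X')(1-ee^T)=o(1)$ in all cases, which gives the three formulas.

It remains to compare $B$ and $B'$ in (a) and (b). In (a), $\sqrt N(W_{ij}-W'_{ij})$ is a sum over $\mu$ of independent bounded centered terms, each nonzero with probability at most $N^{-1/2+o(1)}$. In (b), with $\xi_i$ now denoting the column $(\xi_i^\mu)_{\mu\ge1}$, it equals $(\xi_i-\xi_i')\cdot\xi_j+\xi_i'\cdot(\xi_j-\xi_j')$. In each product one factor is sparse and the other is independent of it. Bernstein's inequality gives $\max|W_{ij}-W'_{ij}|=o(1)$ in both cases. Since $c$ is independent of $(A,A')$, (5) gives $B-B'=o(1)$. ∎

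We apply the lemma in rounds. In round $t$, let $e_t$ be a fixed function of each unit's own data, supported in a cube $V_t$, with $e_1,e_2,\dots$ orthonormal in $L^2$. Use (c) with $e_t$ to get a Gaussian $\tilde\zeta_t$, then (a) with $e_t$ to get $\sqrt\gamma\,y_t$, then (b) with $y_t$ to get $\zeta_t$. The data of different units remain independent and identically distributed. After finitely many rounds the law of large numbers gives
$$A=\sum_ty_t(\sqrt\gamma\,e_t+\zeta_t)^T+\Pi'A'\Pi+o(1),\qquad B=\sum_t\sqrt{s(r,V_t)}\,\tilde\zeta_te_t^T+B'\Pi+o(1),\tag{7}$$
where $\Pi=1-\sum e_te_t^T$, $\Pi'=1-\sum y_ty_t^T$, and $(A',c')$ is fresh.

We now choose the $e_t$. On $\ell^2$ define $\mathcal C_f=\int f\,\phi\phi^T$ and $\mathcal R_\lambda=(1-\mathcal C_{\chi_\lambda})^{-1}$, so that $R_\lambda(r,r')=\phi(r)^T\mathcal R_\lambda\phi(r')$. Write $\mathcal R=\mathcal R_1$. Define linear maps by $Ze_t=\zeta_t$ and $Le_t=\sqrt{s(r,V_t)}\,\tilde\zeta_t$. For a function $x$ of the data put
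$$\mathcal Nx=\sqrt\gamma\sum_{k,l\le k_0}\phi_k\mathcal R_{kl}Z(\phi_lx)+Lx,$$
after adding rounds until $x$ and the $\phi_lx$ lie in the span of the $e_t$. Given $(r,\xi)$, these variables are jointly Gaussian and centered. The variance of $\mathcal Nx$ is $(\gamma R^2+s)\star\mathbb E[x^2|r]$, up to a factor that is uniformly close to one when the cubes are small and $k_0$ is large.

Starting from an independent Gaussian $z_0$, let $v_j=G(\xi m+\rho z_j-\theta)$, and let $z_{j+1}$ be $\mathcal Nv_j$ normalized to conditional variance one. For jointly Gaussian standard $z,z'$, the Hermite expansion gives
$$\mathbb E(f(z)-f(z'))^2\le\mathbb Ef'(z)^2\;\mathbb E(z-z')^2.$$
Hence $d_j=\rho^2\,\mathbb E[(z_{j+1}-z_j)^2|r]$ is at most $(\gamma R^2+s)\star\langle G'^2\rangle d_{j-1}$, again up to a factor close to one. If $\Lambda<1$, it decays geometrically.

Given $\varepsilon>0$, we make all kernel approximations accurate to $\varepsilon$ and stop at a pair $(z,v)=(z_j,v_j)$ with $\|\rho z-\mathcal Nv\|_{L^2}\le\varepsilon$. The *reference state* is $\xi m+\rho z+\Gamma v$, evaluated at each unit.

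In the mobile case we do this for every shift $\tau$ in an $\varepsilon$-net of the torus, with the same $z_0$, $Z$ and $L$, and obtain states $h^\tau$. Each fixed iterate is continuous in $\tau$, and the convergence is geometric, both uniformly in $\varepsilon$. So $|h^\tau-h^{\tau'}|$ is small whenever $|\tau-\tau'|$ and $\varepsilon$ are small. In the isolated case only $\tau=0$ is used.

Next we treat the fresh matrices in (7). Let $l_\beta$ be creation operators on a full Fock space, with $l_\beta^*l_{\beta'}=\delta_{\beta\beta'}$, one for each entry of $A$ and of $c$. With matrix units $E$, define
$$\hat A_+=\sum\frac{E_{\mu i}\otimes l_{\mu i}}{\sqrt N},\quad\hat A_-=\sum\frac{E_{i\mu}\otimes l_{\mu i}}{\sqrt N},\quad\hat B_+=\sum\sqrt{\frac{s_{ij}}N}E_{ij}\otimes l_{ij},\quad\hat B_-=\sum\sqrt{\frac{s_{ij}}N}E_{ji}\otimes l_{ij}.$$
Put $\hat A=\hat A_++\hat A_-^*$ and $\hat B=\hat B_++\hat B_-^*$. For a bounded matrix $M$ of the appropriate size,
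$$\hat A_\pm^*M\hat A_\pm=N^{-1}\operatorname{tr}M,\qquad\hat B_\pm^*M\hat B_\pm=\operatorname{diag}_j\Big(N^{-1}\sum_is_{ij}M_{ii}\Big).\tag{8}$$
The same products formed with two different operators among these four are $O(N^{-1/2})$.

These rules move all adjoints to the right in any word. They also show that $M\hat A_\pm$ and $M\hat B_\pm$ are $O(N^{-1/2})$ if $M$ has bounded rank. Consequently, *compressing a word by a rank-one matrix projection gives a scalar, up to $o(1)$.*

**Lemma 2.** *Let $(A,c)$ be fresh. Let $\mathcal P$ be a fixed polynomial in $A$, $B$, further matrices of bounded norm determined by the data, and their adjoints.*

*(a) With high probability $\|\mathcal P(A,B)\|\le\|\mathcal P(\hat A,\hat B)\|+\omega(\delta)$, simultaneously for any $e^{\delta N}$ prescribed choices of the further matrices. Here $\omega(\delta)\to0$ as $\delta\to0$, and $\omega$ depends only on $\mathcal P$, $a$, $\gamma$ and the norm bound.*

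*(b) Uniformly over any $e^{O(N)}$ prescribed choices, $N^{-1}\operatorname{tr}\mathcal P(A,B)$ differs by $o(1)$ from the vacuum expectation of $N^{-1}\operatorname{tr}\mathcal P(\hat A,\hat B)$.*

*Proof.* Take first a single choice. We use the sharp matrix concentration theorem of [16] in the following form. Let $X=X_0+\sum x_\beta X_\beta$ be self-adjoint of dimension $O(N)$, with independent standardized $x_\beta$. Suppose $\|\sum X_\beta^2\|=O(1)$, and that the summands and the covariance matrix of the entries have norm $O(N^{-1/3})$. Then the spectrum of $X$ lies within $o(1)$ of that of $X_0+\sum X_\beta\otimes(l_\beta+l_\beta^*)$. By linearization [17, Theorem 2.2], such inclusions for all linear expressions with matrix coefficients bound the norm of each polynomial by that of its Fock version, plus $o(1)$.

Apply this to $B$, given $A$. It replaces $B$ by $\tilde B_++\tilde B_-^*$, where $\tilde B_\pm$ is $\hat B_\pm$ with $s_{ij}$ changed to $s_{ij}W_{ij}^2/\gamma$.

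Apply it also to $A$. Every polynomial $M$ in $A$ and the further matrices then has $\|M\|\le\|\hat M\|+o(1)$. Let $\bar M_i$ be the vacuum expectation of $\hat M_{ii}$. The bound for $E_{ii}(M-\bar M_i)E_{ii}$ shows that $M_{ii}-\bar M_i\to0$ in probability, uniformly in $i$. Given column $j$ of $A$, the $W_{ij}$ are independent and sub-Gaussian, with variance tending to $\gamma$. By Cauchy–Schwarz and Bernstein's inequality,
$$\max_j\Big|N^{-1}\sum_is_{ij}\big(W_{ij}^2M_{ii}/\gamma-\bar M_i\big)\Big|\to0 .$$
So $\tilde B_\pm^*M\tilde B_\pm$ and $\hat B_\pm^*\hat M\hat B_\pm$ are the same function of the cubes, up to $o(1)$. The mixed products are $o(1)$ in Hilbert–Schmidt norm.

Pass to a subsequence on which these statements hold almost surely for all polynomials with rational coefficients, and work modulo sequences that tend to zero in norm along an ultrafilter. Then $\hat M\mapsto M$ is a $*$-homomorphism. The pairs $\hat B_\pm$ and $\tilde B_\pm$ define Toeplitz representations of one Hilbert bimodule over the algebra of the $\hat M$, in which we include the indicators of the cubes.

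By [18, Theorem 2.1], such a representation is the universal one if the algebra acts faithfully on the orthogonal complement of the range of the module. This holds for $\hat B_\pm$, since that complement contains the Fock space of the $l_{\mu i}$. The homomorphism therefore extends by $\hat B_\pm\mapsto\tilde B_\pm$, and it does not increase norms. This proves (a) for one choice, with error $o(1)$. Compression by $E_{ii}$ then gives (b) for one choice.

To treat many choices, replace $W_{ij}$ by $K_0\tanh(W_{ij}/K_0)$. By (5) the error is small for large $K_0$. Changing one Bernoulli variable $\beta$ now changes $A$ or $B$ by a matrix $\Delta_\beta$ with
$$\|\Delta_\beta\|_{\rm HS}^2\le K/N,\qquad\sum_\beta|\operatorname{tr}M\Delta_\beta|^2\le K\|M\|_{\rm HS}^2/N .$$
Here $K$ may depend on $K_0$, and polynomially on $\|A\|$ and $\|B\|$. The bounds are clear when one entry changes. Changing $\xi_i^\mu$ also changes row and column $i$ of $B$. By Taylor's formula, the array of these changes over $(\mu,j)$ is $A/\sqrt N$, multiplied on both sides by bounded diagonal matrices, plus entries $O(N^{-3/2})$. Its norm is at most $K/\sqrt N$, which gives both bounds. The second bound also implies $\sum_\beta\|M\Delta_\beta\|_{\rm HS}^2\le K\|M\|_{\rm HS}^2$.

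Let $X=\sup_M\operatorname{Re}\operatorname{tr}M\mathcal P$, over any set of matrices with $\|M\|_{\rm HS}\le1$, and let $X_\beta$ be its value after the change. Expand the change of $\mathcal P$ at the maximizing $M$. Terms with one $\Delta_\beta$ are controlled by the trace bound, and terms with several by the two Hilbert–Schmidt bounds. We get $\sum_\beta(X-X_\beta)_+^2\le K/N$.

By [19, Theorem 2], the $L^k$ norm of $(X-\mathbb EX)_+$ is at most a constant times $\sqrt k$ times the $L^k$ norm of the square root of this sum. The norms of $A$ and $B$ are bounded in $L^k$ for $k=O(N)$. So $\|(X-\mathbb EX)_+\|_{L^k}\le K\sqrt{k/N}$.

For (a), take rank-one matrices $M$ and $k=\delta N$. Markov's inequality and a union bound give an error $K\sqrt\delta$, and we then optimize over $K_0$. For (b), take $M$ to be $\pm1$ or $\pm i$ divided by $\sqrt N$, and $k=O(N)$. ∎

Substitute $\hat A,\hat B$ for the fresh matrices in (7). Up to $o(1)$, $A$ becomes $U+T^*$ and $B$ becomes $L+L'^*$, where
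$$U=\sqrt\gamma\sum y_te_t^T+\hat A_+\Pi,\quad T=\sum\zeta_ty_t^T+\hat A_-\Pi',\quad L=\sum\sqrt{s(r,V_t)}\,\tilde\zeta_te_t^T+\hat B_+\Pi,\quad L'=\hat B_- .$$

Take any sequence of these constructions with $\varepsilon\to0$, each with one reference state and with the origin moved to its $\tau$. Take also sets $S$ of units with $|S|/N\to0$. They will contain the units whose slope is appreciably altered by a perturbation. Let $N$ grow so fast that the errors in the law of large numbers vanish.

Modulo null sequences along an ultrafilter, bounded matrices and the four Fock operators generate a $C^*$-algebra. By the remark after (8), the projection on the constant vector is minimal in it. We choose a faithful representation in which this projection has rank one, by discarding repeated copies of the irreducible representation that does not annihilate it. We call the result a *limit model*.

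A limit model contains the space $H_0$ of square-integrable functions of $(r,\xi,z)$. Bounded continuous functions $f$ of $(r,\xi,z,D)$ act on the model as operators. For a general vector $u$, averages such as $\langle\xi u\rangle$ refer to its projection on $H_0$.

Let $\mathcal G$ be the closed span of the ranges of $\varphi T,\varphi L,\varphi L'$, over continuous functions $\varphi(r)$. Let $\mathcal G^\circ$ be the part of $\mathcal G$ orthogonal to $zL^2(\Omega)$, and let $P,P^\circ$ project on these two spaces. Both projections commute with functions of $r$. Put
$$\mathcal Uu=(U\phi_ku)_k,\qquad\mathcal T\nu=\sum_k\phi_kT\nu_k,\qquad\mathcal N_\lambda=\mathcal T\mathcal R_\lambda\mathcal U+L,\qquad\mathcal N_\lambda'=\mathcal T\mathcal R_\lambda^*\mathcal U+L'.$$
The following rules hold exactly.

**(A)** $U^*U=\gamma$, $\;T^*\varphi T=\int\varphi$, $\;L^*\varphi L=L'^*\varphi L'=s\star\varphi$, and $T^*\varphi L=T^*\varphi L'=L^*\varphi L'=0$.

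**(B)** $\rho z=\mathcal N_1v$, $\;\mathcal G^\circ\perp H_0$, and $P(fw)=\langle f\rangle w$ for $w\in\mathcal G^\circ$.

**(C)** The projection $1_S$ annihilates $H_0$ and $\mathcal G$.

Rule (A) follows from (8) and the law of large numbers. The first part of (B) is the stopping rule. For the rest of (B), subtract from each Gaussian in $T$ and $L$ its regression on $z$ at given $r$. Given $r$, the remainders are centered and independent of $(\xi,z)$, so $f$ may be replaced by $\langle f\rangle$ in their covariances. The same replacement is valid in the traces in (8), and cross terms are $O(N^{-1/2})$. The regression coefficients are given by the kernels $R$ and $s$, so they are equicontinuous in $r$ up to errors that vanish with $\varepsilon$. Thus the subtracted operators map into $zL^2(\Omega)$, and the remainders generate $\mathcal G^\circ$. Rule (C) holds because normalized combinations of the Gaussians have bounded fourth moments, and $N^{-1}\operatorname{tr}1_S\to0$.

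By (A), $\mathcal T^*\varphi\mathcal T=\mathcal C_\varphi$, and $\mathcal U^*M\mathcal U=\gamma\phi^TM\phi$ for any operator $M$ on $\ell^2$. Equation (6) becomes
$$Ju=\xi\,\wp\star\langle\xi u\rangle+(\mathcal U^*+\mathcal T)(\mathcal U+\mathcal T^*)u-\mathcal U^*\mathcal Uu+Lu+L'^*u.\tag{9}$$
By (B), $Pv=\langle zv\rangle z=\chi\,\mathcal N_1v$. So $\mathcal T^*v=(\mathcal R-1)\mathcal Uv$ and $L'^*v=0$, and (9) gives $Jv=\xi m+\rho z+\Gamma v$. The reference state is therefore stationary in every limit model.

For a diagonal matrix of slopes $D_t$, let $\mathcal D_t=D_t-(D_t\mathbf 1)(D_t\mathbf 1)^T/(\mathbf 1^TD_t\mathbf 1)$ and $Q_t=J\mathcal D_t$. The subtracted term accounts for the adjustment of the threshold. Define $\mathcal D$ and $Q$ from $D$ in the same way. In the mobile case let $\ell u=\big(\int\partial_jm\;\wp\star\langle\xi u\rangle\big)_j$, over a maximal independent family of the $\partial_jm$. This measures displacement. In the isolated case let $\ell=0$.

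**Lemma 3.** *Under the hypotheses of Theorem 1(i) there are $K$ and $\kappa<1$, depending only on the solution, with the following property. In every limit model, for all slopes $D_t$ with values in $[0,g]$ that agree with $D$ outside $S$,*
$$|h|\le K\big(|(Q_0-1)h|+|\ell\mathcal D_0h|\big),\qquad\|(Q_n-1)Q_{n-1}\cdots Q_0\|\le K\kappa^n.\tag{10}$$

*Proof.* Let $|\lambda|\ge\kappa$, with $\kappa$ close to one. For $M=Y_\lambda P^\circ\mathcal N_\lambda$ and $\varphi\ge0$, rules (A) and (B) give
$$M^*\varphi M\le\mathcal N_\lambda^*\,\varphi\langle|Y_\lambda|^2\rangle\,\mathcal N_\lambda\le(\gamma R_\kappa^2+s)\star\langle Y_\kappa^2\rangle\varphi .$$
Iterating this from $\varphi=1$ and using $\Lambda<1$, we find that $\sum_j\|M^j\|\le K$. The same holds for $\bar Y_\lambda P^\circ\mathcal N_\lambda'$.

Now let $\lambda$ also be bounded, and suppose that
$$\lambda h=Ju+f,\qquad u=\mathcal Dh+u^S,\qquad u^S=1_Su^S.\tag{11}$$
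Put
$$\nu=(\mathcal U+\mathcal T^*)u,\qquad w=\mathcal T\nu+Lu\in\mathcal G,\qquad w'=\mathcal U^*(\nu-\mathcal R_\lambda\mathcal Uu)+L'^*u,$$
and let $\delta m=\wp\star\langle\xi u\rangle$. Then (9) says that $Ju=\xi\,\delta m+w+w'+\Gamma_\lambda u$. Therefore $\int\langle u\rangle=0$ and, for some number $\delta\theta$,
$$u=Y_\lambda(\xi\,\delta m-\delta\theta+w+w'+f)+\lambda(\lambda-\Gamma_\lambda D)^{-1}u^S.\tag{12}$$

Set $\delta\rho=\langle zw\rangle$, $\;\rho\,\delta\chi=\langle zu\rangle-\chi_\lambda\delta\rho$, and $x=P^\circ Y_\lambda(w'+f)$. Projecting (12) on $\mathcal G$, with the help of (B) and (C), gives
$$Pu=\chi_\lambda w+\delta\chi\,\mathcal N_1v+x.$$
Applying $\mathcal T^*$ and $L'^*$ to this identity, we obtain
$$\nu=\mathcal R_\lambda\big(\mathcal Uu+\mathcal C_{\delta\chi}\mathcal R\,\mathcal Uv+\mathcal T^*x\big),\qquad w'=v\,\delta\Gamma+x',\tag{13}$$
where $\delta\Gamma(r)=\gamma(R_\lambda\star\delta\chi R)(r,r)$ and $x'=\mathcal N_\lambda'^*x$.

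Since $Y_\lambda v\,\delta\Gamma\in H_0$, we have $x=P^\circ Y_\lambda(x'+f)$, and so
$$x'=\mathcal N_\lambda'^*P^\circ Y_\lambda(x'+f).\tag{14}$$
The operator here is the adjoint of $\bar Y_\lambda P^\circ\mathcal N_\lambda'$. Hence $|x|+|x'|\le K|f|$.

By (12), the projection of $u$ on $H_0$ is $\delta v+O(|f|)$. Pair $w=\mathcal T\nu+Lu$ with $\varphi\rho z=\varphi\,\mathcal N_1v$, and use (A) and (13). This gives
$$\rho\,\delta\rho=(\gamma R_\lambda R+s)\star\langle vu\rangle+\gamma(R\,\delta R)\star q+O(|f|).$$
All the equations (4) thus hold up to $O(|f|)$. Moreover $P^\circ w=P^\circ\mathcal N_\lambda u+O(\|\delta\chi\|+|f|)$, so (12) can be solved for $u$ by a Neumann series. With $\mathbf d=(\delta m,\delta\rho,\delta\Gamma,\delta\theta)$, we conclude that
$$\|\mathcal L(\lambda)\mathbf d\|\le K|f|,\qquad|h|\le K\big(\|\mathbf d\|+|f|+|u^S|\big).\tag{15}$$
Finally, (C) gives a closed equation on the exceptional set:
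$$\lambda1_Sh=\Gamma_\lambda1_Su+1_S(x'+f).\tag{16}$$

For the first inequality in (10), take $\lambda=1$ and $u=\mathcal D_0h$. By (C), $u^S=(D_0-D)h$ and $|1_Su|\le g|1_Sh|$. Since $g\max\Gamma<1$, (16) gives $|u^S|\le K|f|$. Collective stability and the Fredholm property give $\|\mathbf d\|\le K(\|\mathcal L(1)\mathbf d\|+|\ell u|)$. The inequality now follows from (15).

For the second, increase $\kappa$ so that $\mathcal L^{-1}$ has no pole in $|\lambda|\ge\kappa$ other than $\lambda=1$. With $u^S=0$, (15) gives $|h|\le K|(\lambda-Q)h|/|\lambda-1|$ on bounded parts of this region. Boundary points of the spectrum are approximate eigenvalues. So the resolvent of $Q$ exists there, with at most a simple pole at $1$. Cauchy's formula gives $\|(Q-1)Q^t\|\le K\kappa^t$.

Let $h_{t+1}=Q_th_t$ and $u_t=\mathcal D_th_t$, with $|h_0|=1$ and $D_t=D$ for $t>n$. For large $\lambda$, the sums $\sum\lambda^{-t}h_t$ and $\sum\lambda^{-t}u_t$ solve (11) with $f=\lambda h_0$. By (14), $x'$ extends to a bounded analytic function on $|\lambda|\ge\kappa$. Writing $\Gamma_\lambda=\sum_j\Gamma^{(j)}\lambda^{-j}$ and comparing coefficients in (16),
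$$1_Sh_{t+1}=\sum_{j\le t}\Gamma^{(j)}1_Su_{t-j}+O(\kappa^t).$$

Fix $\kappa'\in(\kappa,1)$, and measure sequences by the $\ell^2$ norm of $\kappa'^{-t}h_t$ over any finite time interval. By Parseval's identity, the convolution has norm at most $\max\Gamma_\kappa<\kappa/g$. Therefore $|1_Sh_t|\le K\kappa'^t$. Inserting this in $h_{t+1}=Qh_t+J(D_t-D)1_Sh_t$ gives $|h_{n+1}-h_n|\le K(n+1)\kappa'^n$. Increasing $\kappa$ once more proves (10). ∎

*Proof of Theorem 1(i).* Fix $n$ with $4K^2\kappa^n\le1/2$. Call a matrix of slopes *$\delta$-close* if, outside some $\delta N$ units, it is within $\delta$ of the slopes of the reference state $h^\tau$. We claim that there is $\delta>0$ such that, for all small $\varepsilon$ and with high probability, the finite network satisfies (10) with constant $2K$ for every $\tau$ and all $\delta$-close slopes.

First replace the fresh matrices by $\hat A,\hat B$. The claim then holds with constant $3K/2$, since counterexamples with $\delta,\varepsilon\to0$ would give a limit model that violates Lemma 3.

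Both inequalities can be expressed as upper bounds on norms of polynomials, because a lower bound on a positive operator $M$ is an upper bound on $\|K'-M\|$ for large $K'$. The sums in (6) may be truncated at a level that depends only on $n$. The coefficients in (7) have norms bounded independently of $\varepsilon$. Up to $O(\delta)$ in norm, there are only $e^{O(n\delta\log(1/\delta))N}$ choices of $\delta$-close slopes. Lemma 2(a) therefore proves the claim.

The same argument, applied to the identity $Jv=h_*$, shows that $|Jv(h^\tau)-h^\tau|$ tends to zero with $\varepsilon$. We rename $\varepsilon$ so that it also bounds this residual.

The field $h_*$ has an everywhere positive density, and $\int\langle D\rangle>0$. Thus states near $h^\tau$ have thresholds near $\theta$, and few of their units are near a kink of $F$. It follows that there is $\varepsilon_1>0$, *independent of $\varepsilon$*, such that the difference quotients of $F$ between any two states $h,h'$ within $\varepsilon_1$ of $h^\tau$ are $\delta$-close. With these quotients as slopes $D_0$, we have exactly $v(h)-v(h')=\mathcal D_0(h-h')$.

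Let $x=|h(0)-h^\tau|\le\varepsilon_0$, with $\varepsilon_0\ll\varepsilon_1$. For $t\le n+1$ the trajectory stays within $K_n(x+\varepsilon)$ of $h^\tau$. Comparing it with $h^\tau$ and using the second inequality in (10),
$$|h(n+1)-h(n)|\le2K\kappa^nx+K_n\varepsilon .$$

Let $\ell$ be the displacement functional of the translate $\tau$. By the law of large numbers, $\ell v(h^{\tau'})$ converges to $\big(\int\partial_jm(r-\tau)\,m(r-\tau')\,dr\big)_j$. As a function of $\tau'$, this has a surjective derivative at $\tau$. So some $\tau'$ in the net satisfies
$$|\tau'-\tau|\le K_n(x+\varepsilon),\qquad|\ell v(h(n))-\ell v(h^{\tau'})|\le K_n\varepsilon .$$
For small $\varepsilon_0$, the state $h^{\tau'}$ is within $\varepsilon_1$ of $h^\tau$. The first inequality in (10), applied between $h(n)$ and $h^{\tau'}$, gives
$$|h(n)-h^{\tau'}|\le x/2+K_n\varepsilon .$$
Iterating and rescaling $\varepsilon$ proves the assertion, with $\mathcal M=\{h^\tau\}$.

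In the isolated case, apply (10) between two trajectories. The $n$-step map is then a contraction by $1/2$ of the ball of radius $\varepsilon_0$ into itself. Its unique fixed point lies within $O(\varepsilon)$ of the reference state. The image of that point under one update is also fixed by the $n$-step map and lies in the ball, so the two coincide. ∎

*Proof of Theorem 1(ii).* We bound from below the normalized Hilbert–Schmidt norm of $Q^n$, which is at most $\|Q^n\|$. The first sum in (6) and the threshold term do not affect it in the limit, so we drop them.

After rounding, there are $e^{O(N)}$ possible matrices of slopes. Lemma 2(b), applied with no rounds of resampling, therefore reduces the problem to the Fock operators for all states at once. At $\varepsilon$-realizations, the empirical law of positions and slopes tends to the law of $(r,D)$ as $\varepsilon\to0$.

Let the operators act by left multiplication on Fock-valued matrices, with the normalized Hilbert–Schmidt norm. Let $x$ be the identity matrix times the vacuum. In the limit, (8) gives rule (A), as well as $P(fw)=\langle f\rangle w$ on all of $\mathcal G$ and $P(fx)=0$. These rules determine the norms of $(DJ)^nx$. Define
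$$u(\lambda)=\sum_{j\ge0}(Y_\lambda\mathcal N_\lambda)^j(\lambda-\Gamma_\lambda D)^{-1}x .$$
Then $Pu=\chi_\lambda\mathcal N_\lambda u$, so (9) gives $Ju=\mathcal N_\lambda u+\Gamma_\lambda u$. Hence $(\lambda-DJ)u=x$.

For real $\lambda\ge1$ let $\mathcal K_\lambda f=(\gamma R_\lambda^2+s)\star\langle Y_\lambda^2\rangle f$. Its spectral radius decreases continuously from $\Lambda$ to $0$, and equals one at some $\lambda_1>1$. So $u$ is analytic on $|\lambda|>\lambda_1$, with expansion $\sum\lambda^{-n-1}(DJ)^nx$.

The terms defining $u$ lie in different levels of the Fock space and are orthogonal. For real $\lambda$ near $\lambda_1$, their squared norms are at least a constant times $\int\mathcal K_\lambda^j1$. At $\lambda_1$ the sum of these integrals diverges, by comparison with the positive eigenfunction. Thus $u$ is unbounded as $\lambda\downarrow\lambda_1$, and $\limsup\|(DJ)^nx\|^{1/n}\ge\lambda_1$. Since $(DJ)^{n+1}=D(JD)^nJ$, any $\lambda_*\in(1,\lambda_1)$ will do. ∎

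We now turn to threshold-linear units on a ring, where the hypotheses can be verified for a localized state. Write $\wp_k=\int\wp(r)\cos(2\pi kr)\,dr$.

**Theorem 2.** *Let $F(x)=g\max(x,0)$. Let $\wp$ be, in addition, a $C^1$ function of $r-r'$ on the ring that decreases strictly with distance. Assume that*
$$ga\,\wp_0<1<g(1-a)\,\wp_1 .$$
*Then for all sufficiently small $\gamma>0$ there is a solution of (2) that satisfies the hypotheses of Theorem 1(i), in the mobile case. As $\gamma\to0$, its activity converges in $L^2$ to $\eta\,u(r)$, where $u$ vanishes outside a proper arc.*

For Gaussian connectivity, the second inequality is the condition $\sigma<\sigma_c$ of [1]. In the units of [1], the first says that the gain is below $1/(1-a)$, which holds for all the values used there.

*Proof.* Start at $\gamma=0$, and put $\beta=g(1-a)$. Maximize $\int(\beta u\,\wp\star u-u^2)$ over $u\ge0$ with $\int u=1$. A maximizer exists by weak compactness in $L^2$. Symmetric decreasing rearrangement does not decrease $\int u\,\wp\star u$ [20], so we may take $u$ even and nonincreasing in $|r|$. It satisfies $u=(\beta\wp\star u-t)_+$, where $t$ is the maximal value. In particular $t\ge\beta\wp_0-1>0$.

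If $u$ were positive almost everywhere, $\beta\wp_1>1$ would force its first Fourier coefficient to vanish, and $u$ would be constant. But adding a cosine improves the constant. So $u$ is positive exactly on an arc $I=(-b,b)$ with $b<1/2$.

The kernel $\wp(r-r')-\wp(r+r')$ is positive on $(0,1/2)^2$. Hence $\wp\star u$ has negative derivative on $(0,1/2)$. Now $v=\eta u$ and $\theta_0=t/g$ solve the equations at zero load, with $m_0=\wp\star\langle\xi v\rangle$. Units with $\eta=0$ are strictly below threshold, and $\chi=ga1_I$.

At zero load, with $\delta\rho=\delta\Gamma=0$ and $\delta v=\eta w$, system (4) is the eigenvalue problem for $\beta\wp$ compressed to functions on $I$ with zero integral. This operator is self-adjoint and nonnegative. It is at most one because $u$ is a maximizer.

We show that its eigenvalue $1$ is simple. An odd eigenfunction is a multiple of $u'$, by the Perron–Frobenius theorem for the positive kernel above. Let $w$ be an even eigenfunction. Since $t\ne0$, subtracting a multiple of $u$ gives a function $\tilde w$, supported on $I$, with $\tilde w=\beta\wp\star\tilde w$ there. Differentiating on $I$,
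$$\tilde w'=\beta\wp\star(1_I\tilde w')+\beta\tilde w(b)\,[\wp(r+b)-\wp(r-b)].$$
Integration against $u'$ gives $\tilde w(b)=0$. Then $\tilde w'$ is a multiple of $u'$, so $\tilde w$ is a multiple of $u$, and $t\ne0$ forces $\tilde w=0$. Since $\int w=0$, also $w=0$.

For $\gamma>0$, consider even continuous functions with $(m,\theta)$ within $\varepsilon$ of $(m_0,\theta_0)$, with $\sqrt\gamma/K\le\rho\le K\sqrt\gamma$, and with $0\le\Gamma\le K\gamma$. On this convex set $\chi$ is close to $ga1_I$ in $L^2$, so $R$ is bounded. Also $\int q$ is bounded above and below.

Update $\rho$ and $\Gamma$ by (2). Update $(m,\theta)$ by a Newton step that uses the derivative at zero load. This derivative exists because the field at zero load meets the threshold only at $\pm b$, and we have just shown that it is invertible on even functions. The new $(m,\theta)$ is within $o(\varepsilon)+O(\sqrt\gamma)$ of $(m_0,\theta_0)$. The update is thus a continuous compact map of the set into itself. Schauder's theorem gives a solution, and we may let $\varepsilon\to0$ with $\gamma$.

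For these solutions $\Lambda=O(\gamma)$, and $\Gamma_\lambda=O(\gamma)$ on $|\lambda|\ge\kappa$ for a fixed $\kappa\in(ga\wp_0,1)$. The functions $Y_\lambda$ and $v$ converge, in every $L^k$ with $k$ finite, to limits that do not depend on $z$. Hence $\|\rho\,\delta\chi\|_{L^1}=o(\|\mathbf d\|)$. Since $\rho^2$ is of order $\gamma$, the right sides of the equations for $\delta\rho$ and $\delta\Gamma$ in (4) are $o(\|\mathbf d\|)$.

So $\mathcal L(\lambda)$ converges in norm, uniformly on $|\lambda|\ge\kappa$, to the operator at zero load. For $\kappa$ close to one, that operator has a single singular point in the region, of multiplicity one. The operator form of Rouché's theorem [21] says that the total multiplicity is preserved under small uniform perturbations. For small $\gamma$, therefore, $\mathcal L$ also has one simple singular point.

Translates of the solution are solutions, so $(m',\rho',\Gamma',0)$ is a null vector of $\mathcal L(1)$. It is nonzero because $m$ is close to $m_0$. The singular point is thus $\lambda=1$, the pole is simple, and this vector spans the kernel. ∎

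These results give a precise status to the signal-to-noise theory of structured networks. By symmetry among the patterns and Markov's inequality, Theorem 1(i) holds simultaneously for all but $o(p)$ of the stored memories. Every load at which (2) has a stable retrieval solution is therefore achieved by the finite network. If a retrieval branch stays stable up to its end, the capacity computed as in [1] is a rigorous lower bound. In particular, Theorem 2 gives a number of localized attractors proportional to $C$.

Away from small load, the two conditions must be checked on the solution at hand. They involve only its order parameters. We have not proved that collective stability is necessary. We also give no upper bound on the capacity, since retrieval may persist in a fluctuating state beyond $\Lambda=1$.

In the mobile case, the retrieved pattern and the shape of the profile are preserved for all time, while the position of the profile may drift. A network of this kind can thus hold a memory indefinitely in a restricted part of the tissue, although no energy function governs its dynamics.
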